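# Rounds versus Accuracy in Differentially Private Linear Regression from Noisy Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of the private Theil-Sen estimator grows logarithmically with the prior range $R$ of the regression coefficients, while that of noisy sufficient statistics grows polynomially. We determine how much of this gap can be closed by perturbing other sums, of any number and form, over $T$ adaptive rounds. Suppose the errors are Gaussian with known scale $\sigma\le R$, and the private predictors come from a fixed regular distribution of dimension $s>0$. Then the minimax error is
$$\frac{\sigma}{\sqrt n}+\frac{\sigma}{m}+\frac{\sigma^{1-\gamma}R^{\gamma}}{m^{T}}+\frac{R}{m^{T/\gamma}},\qquad \gamma=\min(s/2,1),\quad m=n\varepsilon,$$
up to constants and a factor $O((T\log n)^2)$ in $m$, provided that $m$ exceeds this factor and $\varepsilon\le1$. The result concerns mechanisms that remain $(\varepsilon,\delta)$-private, with $\delta\le n^{-3T}$, when half of their noise is revealed. The same formula holds for $T$-round $\varepsilon$-locally private protocols, with $m=\sqrt n\,\varepsilon$. In neither class does a bounded number of rounds match Theil-Sen.

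**Keywords:** differential privacy, linear regression, Theil-Sen estimator, round complexity

## 1 Introduction

Many differentially private (DP) regression algorithms reach the data in only one way. They sum a statistic over the records, add noise, and perhaps repeat with a new statistic. Perturbed sufficient statistics, noisy histograms and private gradient descent all have this form. It is also the form supported by systems built on secure aggregation.

The private Theil-Sen estimator is different, because it takes a private median of slopes through *pairs* of records. Alabi et al. (2022) found that it often beats perturbed sufficient statistics in simple linear regression. Sarathy and Vadhan (2022) gave a finite-sample explanation: their bound for Theil-Sen is logarithmic in the range hyperparameter, while the bound for sufficient statistics is polynomial. They left optimality open.

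A comparison of two upper bounds does not locate the cause of the gap. The sufficient statistics might simply be the wrong sums to perturb, or a second round might repair them. This paper treats all choices of sums at once. Under the assumptions of Sections 1.1 and 1.2, it makes two contributions.

1. We prove a lower bound for every number of rounds. It allows arbitrarily many statistics per round and reuse of the same records in all rounds. With continuous private predictors, polynomial dependence on the range survives any bounded number of rounds.
2. We give an algorithm that attains the same exponents. With one continuous predictor, sufficient statistics are polynomially suboptimal even in a single round. With two or more, they are nearly optimal.

### 1.1 Linear regression and noisy sums

There are $n$ independent records $z_i=(x_i,y_i)$, and both coordinates are private. Put $p=d+1$ and $\bar x=(1,x)$ for $x\in\mathbb R^d$. The model is
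$$y_i=\langle\beta,\bar x_i\rangle+e_i,\qquad \beta=(\beta_0,\dots,\beta_d)\in[-R,R]^p.$$

**Assumption 1.1.** The $x_i$ are drawn from a known distribution $\nu$ on $[0,1]^d$ whose support $\mathcal X$ lies in no affine hyperplane. There are $s>0$ and $C_\nu$ such that the sup-norm balls $B(x,h)$ satisfy
$$C_\nu^{-1}h^s\le\nu(B(x,h))\le C_\nu h^s\qquad(x\in\mathcal X,\ 0<h\le1).$$

**Assumption 1.2.** The $e_i$ are $\mathcal N(0,\sigma^2)$ and independent of the $x_i$. The numbers $R>0$ and $\sigma\in[0,R]$ are known.

The uniform distribution on $[0,1]^d$ has $s=d$. Polynomial regression on one uniform variable has $s=1$, whatever the degree. Throughout, $\gamma=\min(s/2,1)$.

We compare three kinds of algorithms.

- **Noisy-sum mechanisms.** Each of $T$ rounds publishes a vector-valued sum over the records, plus data-independent noise. The summand may depend on earlier rounds. We call the mechanism *split-private* if its noise is the sum of two i.i.d. halves and it remains private when one half is revealed (Definition 2.2).
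- **Local protocols.** In each of $T$ rounds, every individual publishes a privatized message.
- **Private Theil-Sen.** The algorithm `DPWideTS` computes pairwise slopes, as in Theil (1950) and Sen (1968), and passes them to a widened exponential mechanism for the median.

The *minimax error* of a class of algorithms is the infimum of the radii $\rho$ for which some algorithm in the class has $\Pr[\|\tilde\beta-\beta\|_\infty\le\rho]\ge0.9$ for every $\beta\in[-R,R]^p$.

### 1.2 Overview of results

For $\mu\ge1$ define, with the convention $0^0=1$,
$$\mathcal E_T(\mu)=\frac{\sigma}{\sqrt n}+\frac{\sigma}{\mu}+\frac{\sigma^{1-\gamma}R^{\gamma}}{\mu^{T}}+\frac{R}{\mu^{T/\gamma}}.$$

**Theorem 1.3 (Main result).** Under Assumptions 1.1 and 1.2, there are constants $c,C,C_0>0$, depending only on $\nu$, with the following property. Let $n\ge2$, $T\ge1$, $0<\varepsilon\le1$ and $\lambda=C_0(T\ln n)^2$. Consider either

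1. $T$-round $(\varepsilon,\delta)$-split-private noisy-sum mechanisms with $0\le\delta\le n^{-3T}$, and put $m=n\varepsilon$; or
2. $T$-round $\varepsilon$-locally private protocols, and put $m=\sqrt n\,\varepsilon$.

If $m\ge\lambda$, the minimax error of the class lies between $c\,\mathcal E_T(m\lambda)$ and $C\,\mathcal E_T(m/\lambda)$. The lower bound holds even for estimating the single slope $\beta_1$.

In words, a round can shrink the range of the coefficients by a factor of about $m^{1/\gamma}$, and no more, until the range reaches $\sigma$. The factor is $m^2$ for one continuous predictor and $m$ for two or more. Table 1 lists the main cases.

| Design | Algorithm | Error beyond $\sigma/\sqrt n$ | Type of bound |
|---|---|---|---|
| Uniform, $d=1$ | Noisy sufficient statistics | $R/m$ | Upper |
| Uniform, $d=1$ | Best one-round noisy sum | $\sqrt{\sigma R}/m+R/m^2$ | Upper and lower |
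| Uniform, $d=1$ | Best $T$-round noisy sum | $\sigma/m+\sqrt{\sigma R}/m^T+R/m^{2T}$ | Upper and lower |
| Uniform, $d=1$ | `DPWideTS` | $\sigma\ln(nR/\sigma)/m$ | Upper |
| Uniform, $d\ge2$ | Best $T$-round noisy sum | $\sigma/m+R/m^T$ | Upper and lower |
| Two known points | One-round noisy sum | $\sigma\ln(nR/\sigma)/m$ | Upper |

*Table 1. Here $m=n\varepsilon$, up to factors polynomial in $T$ and $\ln n$. The rows containing $\ln(nR/\sigma)$ require $\sigma>0$ and $n\varepsilon\ge C\ln(nR/\sigma)$.*

The last row is the design on which Sarathy and Vadhan compare their bounds. There, one well-chosen noisy sum already has logarithmic dependence on $R$. For a uniform predictor, by contrast, noisy sums need about $\ln(R/\sigma)/(2\ln m)$ rounds merely to reach error $\sigma$ (Corollary 5.2).

Split privacy is stronger than ordinary DP. It is not needed when $T=1$ (Remark C.2). For fixed $T$, Gaussian or Laplace noise calibrated to a fixed total sensitivity gives the same exponents with no separate splitting assumption (Corollary 5.4).

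### 1.3 Related work

Adaptive noisy sums go back to the SuLQ framework of Blum et al. (2005). In regression they underlie sufficient statistics perturbation (Wang, 2018) and gradient methods with adaptive clipping (Varshney et al., 2022). Our algorithm combines three existing ideas: shrinking the range over several rounds (Biswas et al., 2020), computing regressions from binned summaries (Lin et al., 2025), and finding a line by voting (Duda and Hart, 1972).

Minimax analyses of private regression, such as Duchi et al. (2013) and Chen et al. (2025), do not give a tradeoff between rounds and range. For a Gaussian mean of known variance, a constant number of rounds already gives logarithmic dependence on the range, both centrally (Karwa and Vadhan, 2018) and locally (Joseph et al., 2019). Smith et al. (2017) give a noninteractive local algorithm for least squares whose error scales with the range. Interaction is known to be necessary for high-dimensional learning (Dagan and Feldman, 2020) and for problems built from communication complexity (Joseph et al., 2020). To our knowledge, an unbounded round hierarchy with matching exponents was not known for regression in fixed dimension.

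The closest lower-bound techniques concern other problems. Cheu and Ullman (2021) treat pan-private and shuffle protocols with a hybrid argument, and our one-round case uses the same idea. Asi et al. (2026) prove lower bounds for selection from Gaussian noisy aggregates. Abbe et al. (2021) reduce gradient descent on a reused sample to statistical queries when the precision is coarser than the sampling error. That condition fails here, since the privacy noise can be much smaller than the sampling error.

Our treatment of reuse borrows noise splitting from Damgård et al. (1999) and resampling along intermediate distributions from Neal (2001). Lemma 4.2 is a form of the classical smoothing property of the Radon transform (Natterer, 1986), proved by the Fourier method of Kaufman (1968).

## 2 Preliminaries

Let $P_\beta$ be the law of one record, and write $Pf=\int f\,dP$. Put $\kappa=e^\varepsilon-1$. All functions are Borel. Constants $c,C$ may change between occurrences and depend only on $\nu$ unless stated otherwise.

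Following the usual definition of DP (Dwork et al., 2006), two laws $M,M'$ are *$(\varepsilon,\delta)$-indistinguishable* if $M(E)\le e^\varepsilon M'(E)+\delta$ and $M'(E)\le e^\varepsilon M(E)+\delta$ for all events $E$.

**Definition 2.1 (Noisy-sum mechanism).** In round $t=1,\dots,T$ the mechanism publishes
$$\pi_t=\sum_{i=1}^n\phi_{t,i}(z_i,\omega_i,\pi_{<t})+W_t+V_t\in\mathbb R^{D_t}.$$
The dimensions $D_t$ and functions $\phi_{t,i}$ are arbitrary. The $\omega_i$ are private coins, which can model subsampling. The vectors $W=(W_1,\dots,W_T)$ and $V=(V_1,\dots,V_T)$ have the same everywhere positive density. The coins $\omega_1,\dots,\omega_n$, the vectors $W,V$ and the data are mutually independent. An absent record, written $\bot$, contributes zero. The estimate is any randomized function of $\pi$.

A noise scale chosen from $\pi_{<t}$ can be absorbed into $\phi_{t,i}$. We write
$$a_i^\pi(z,\omega)=\big(\phi_{t,i}(z,\omega,\pi_{<t})\big)_{t\le T}$$
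for the total contribution of record $i$ along the transcript $\pi$.

**Definition 2.2 (Split privacy).** The mechanism is *$(\varepsilon,\delta)$-split-private* if the following holds for all $i$ and $z$, and for every fixing of the other records (possibly $\bot$) and their coins. The laws of $(\pi,W)$ under $z_i=z$ and under $z_i=\bot$ are $(\varepsilon,\delta)$-indistinguishable.

**Definition 2.3 (Local protocol).** In round $t$, the individuals independently publish messages $\pi_{t,i}$ with densities $h_{t,i}(\cdot\mid z_i,\pi_{<t})$. Here $\pi_{<t}$ consists of all messages from earlier rounds. The protocol is *$\varepsilon$-locally private* if, for all $i$, $t$ and $\pi$, changing $z$ changes $\prod_{t'\le t}h_{t',i}(\pi_{t',i}\mid z,\pi_{<t'})$ by a factor of at most $e^\varepsilon$.

Public coins may be added to either model if the privacy condition holds for each of their values. Our total variation bounds then hold for each value, and hence on average.

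## 3 `DPTubeOLS` Algorithm

The algorithm cuts the data space into small cells and releases noisy sufficient statistics for every cell. It then finds a thin tube of cells that contains almost all the records, and runs least squares inside that tube.

For $d=1$, a tube of relative width $1/K$ has $O(K)$ cells, so the noise in its count is of order $\sqrt K/\varepsilon$. The correct tube has count $n$. We can therefore take $K$ close to $(n\varepsilon)^2$, even if most cells of the correct tube are then empty.

> **Algorithm 1: one round of `DPTubeOLS`**
>
> **Data:** $(x_i,y_i)_{i=1}^n$. **Privacy parameter:** $\varepsilon/T$.
>
> **Hyperparameters:** a center $b\in\mathbb R^p$, a radius $r>0$, an integer $K\ge1$, and the set $\mathcal X$.
>
> 1. Put $w=r/K$ and $y_i'=y_i-\langle b,\bar x_i\rangle$. Partition $[0,1]^d$ into cubes of side $1/K$, and call those meeting $\mathcal X$ *columns*. A *cell* is a column times an interval $[kw,(k+1)w)$, for an integer $|k|\le(p+1)K$. Let $(x_c,y_c)$ be the lower corner of cell $c$.
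> 2. If $(x_i,y_i')$ lies in cell $c$, put $\xi_i=(1,\,K(x_i-x_c),\,(y_i'-y_c)/w)$. The record contributes $\xi_i\xi_i^\top$ to cell $c$ and zero to the other cells. A record in no cell contributes zero.
> 3. Release every entry of every cell total, using independent Laplace variables of scale $2T(p+1)^2/\varepsilon$. In the noisy-sum version, add two such variables to each entry. In the local version, each individual adds one to each entry of their own contribution.
> 4. For $v\in w\mathbb Z^p\cap[-r,r]^p$, let the *tube* of $v$ consist of the cells with $|y_c-\langle v,\bar x_c\rangle|\le(2p+1)w$. The sums
> $$G_v=\sum_{i\in\text{tube}}\bar x_i\bar x_i^\top,\qquad u_v=\sum_{i\in\text{tube}}\bar x_i\big(y_i'-\langle v,\bar x_i\rangle\big)$$
> are linear functions of the cell totals. Apply these functions to the noisy totals to get $\tilde G_v$ and $\tilde u_v$.
> 5. Let $\hat v$ maximize the noisy count $(\tilde G_v)_{00}$. Return $b+\hat v+\tilde G_{\hat v}^{-1}\tilde u_{\hat v}$, or $b$ if the matrix is singular.

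With $K=1$ there are $O(1)$ cells, and this is essentially perturbation of the uncentered sufficient statistics.

**Lemma 3.1.** Run Algorithm 1 for $T$ rounds, with fixed radii and grid sizes and adaptively chosen centers. The noisy-sum version is $(\varepsilon,0)$-split-private, and the local version is $\varepsilon$-locally private.

*Proof.* A contribution has $\ell_1$ norm at most $(p+1)^2$. One layer of Laplace noise therefore makes each round $\varepsilon/T$-private, and the rounds compose. ∎

The accuracy of one round holds for fixed designs. Let $\hat\beta^{\rm OLS}$ be the non-private least squares estimate, and let $m$ be as in Theorem 1.3.

**Lemma 3.2.** Suppose that $n\ge2$, all $x_i\in\mathcal X$, and $\sum_i\bar x_i\bar x_i^\top\succeq\alpha nI$ with $\alpha>0$. Suppose also that $\|\beta-b\|_\infty\le r$ and $\max_i|e_i|\le w$. Let $N$ be the number of columns, and put
$$\eta=T\sqrt N\ln(nK)/m.$$
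There are $c,C$, depending only on $d$ and $\alpha$, such that if $\eta\le c$, the output is within $C\eta w$ of $\hat\beta^{\rm OLS}$ in sup norm with probability at least $1-n^{-2}$.

For the full algorithm, put $\mu=m/\lambda$ and $\sigma_*=2\sigma\sqrt{\ln n}$. Start with center $0$, and use each output as the next center. In round $t$ use
$$r_t=\max\big(R\mu^{-(t-1)/\gamma},\,\sigma_*\big),\qquad K_t=\begin{cases}\lfloor\min(\mu^{1/\gamma},\,r_t/\sigma_*)\rfloor,&\gamma<1,\\ 1,&\gamma=1,\end{cases}$$
where $r_t/0=\infty$. For fixed $\nu$, the numbers of cells and tubes are polynomial in $n$.

**Theorem 3.3.** Under the hypotheses of Theorem 1.3, `DPTubeOLS` has error at most $C\,\mathcal E_T(m/\lambda)$ with probability at least $0.9$.

Both results are proved in Appendix A.

## 4 Lower Bound for $T$ Rounds

We state the lower bound in a form that also allows large $\varepsilon$ for noisy sums.

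**Theorem 4.1.** Under Assumptions 1.1 and 1.2 there are $c,C_1>0$ with the following property. Let $n\ge2$ and $1\le T\le n$.

- For a $T$-round $(\varepsilon,\delta)$-split-private noisy-sum mechanism, put $B=n\kappa$.
- For a $T$-round $\varepsilon$-locally private protocol with $\varepsilon\le1$, put $B=\sqrt{nT}\,\kappa$ and $\delta=0$.

Let $\mu=C_1BT\ln n$. If $1\le B\le n^2$ and $\delta\le\kappa\mu^{-T}$, then for some $\beta\in[-R,R]^p$,
$$\Pr\big[|\tilde\beta_1-\beta_1|>c\,\mathcal E_T(\mu)\big]>0.1.$$

### 4.1 Overview of analysis

We track how much the law of the transcript changes when $\beta$ moves, at every scale simultaneously. There are three steps.

1. A fixed bounded function of one record has nearly the same mean under most nearby pairs of parameters.
2. This remains true for a function chosen using side information. The loss is governed by how much the law of that information varies with $\beta$.
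3. The effect of $\beta$ on $t$ rounds is controlled by bounded functions of one record that are chosen using only $t-1$ rounds.

Together these give a recursion in $t$, which Appendix D solves. Theil-Sen escapes at the first step, since a function of two noiseless records can recover the slope exactly.

### 4.2 Smoothing in the regression coefficients

For $\rho>0$ put $\psi(\rho)=\rho\max(\rho,\sigma)^{\gamma-1}$. Note that $\psi(\rho)\le\rho^\gamma$.

**Lemma 4.2.** Let $|f|\le1$ and $\|u\|_\infty\le\rho$. Let $\beta$ be uniform on an axis-parallel cube in $\mathbb R^p$ of side $r\ge\max(\rho,\sigma)$. Then
$$\big(\mathrm E\,|P_{\beta+u}f-P_\beta f|^2\big)^{1/2}\le C\psi(\rho)\,r^{-\gamma}.\tag{1}$$
Moreover, for every fixed $\beta$,
$$|P_{\beta+u}f-P_\beta f|\le C\rho/\max(\rho,\sigma)=C\psi(\rho)\max(\rho,\sigma)^{-\gamma}.\tag{2}$$

Now rescale $y$ so that $R=1$. A *$j$-pair* $(\beta,\beta')$ consists of a uniform point $\beta\in[0,1)^p$ and a second point drawn uniformly from the dyadic cube of side $2^{-j}$ containing $\beta$. Write $\psi_j=\psi(2^{-j})$.

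**Lemma 4.3.** Let $q\in\{1,2\}$, and let $(M_\beta)$ be probability densities with respect to a common measure. Define, with the expectation over a $k$-pair,
$$\Delta(k)=\Big(\mathrm E\,\big\|M_\beta^{1/q}-M_{\beta'}^{1/q}\big\|_q^q\Big)^{1/q}.$$
Draw a $j$-pair and then $v\sim M_\beta$. For any family of functions with $|f_v|\le1$,
$$\big(\mathrm E\,|P_\beta f_v-P_{\beta'}f_v|^q\big)^{1/q}\le C\psi_j\Big(1+\sum_{k=0}^j2^{k\gamma}\Delta(k)\Big).$$

Both lemmas are proved in Appendix B.

### 4.3 Removing one round

For a noisy-sum mechanism and $S\subseteq[n]$, let $M_P^{t,S}$ be the law of the *view* $(\pi_{\le t},W_{\le t})$ when the records in $S$ are i.i.d. from $P$ and the others are absent.

**Lemma 4.4.** For an $(\varepsilon,\delta)$-split-private mechanism, there are functions $|f_v^{t,i}|\le1$, indexed by $v=(\pi_{<t},W_{\le t})$, such that for all $P$, $Q$ and $S$,
$$\mathrm{TV}\big(M_P^{t,S},M_Q^{t,S}\big)\le\sum_{i\in S}\Big(\kappa\,\mathrm E\,\big|Pf_v^{t,i}-Qf_v^{t,i}\big|+4\delta\Big).$$
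In the $i$th term, $v$ is drawn under $M_P^{t,S\setminus\{i\}}$.

The difficulty is that the records become dependent once a sum is published. Conditioning on the other records would remove the dependence, but it could reveal $\beta$ exactly. The lemma reveals only half of the noise instead. The same kind of view appears on both sides, so the bound can be iterated without splitting the noise again.

For a local protocol, let $M_P^t$ be the density of $\pi_{\le t}$ under i.i.d. records from $P$.

**Lemma 4.5.** For an $\varepsilon$-locally private protocol with $\varepsilon\le1$, there are functions $|f_v^{t',i}|\le1$ such that for all $P$ and $Q$,
$$\Big\|\sqrt{M_P^t}-\sqrt{M_Q^t}\Big\|_2^2\le C\kappa^2\sum_{t'\le t}\sum_{i=1}^n\mathrm E\,\big|Pf_v^{t',i}-Qf_v^{t',i}\big|^2.$$
In term $(t',i)$, the index $v$ is generated from $\pi_{<t'}\sim M_P^{t'-1}$ by a kernel that does not depend on $P$ or $Q$.

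Both lemmas are proved in Appendix C.

## 5 Evaluating the Bounds for Special Cases

Proofs for this section are in Appendix E. We first record what the utility theorem in Sarathy and Vadhan (2022) gives in our model.

**Proposition 5.1.** Let Assumptions 1.1 and 1.2 hold with $d=1$ and $\sigma>0$. Suppose that $\varepsilon\le1$ and $n\varepsilon\ge C\ln(nR/\sigma)$. Run `DPWideTS` on $\lfloor n/2\rfloor$ disjoint pairs, with output range $[-3R,3R]$ and widening $\theta=\sigma/n$. With probability at least $0.9$, its slope error is at most
$$C\sigma\Big(\frac1{\sqrt n}+\frac{\ln(nR/\sigma)}{n\varepsilon}\Big).$$

Theorem 1.3 gives the number of rounds needed to compete, including the leading constant.

**Corollary 5.2.** Let Assumptions 1.1 and 1.2 hold with $\sigma>0$. Fix $\nu$ and $\varepsilon\in(0,1]$, take $\delta=0$, and let $n\to\infty$. Suppose that $\Lambda=\ln(R/\sigma)$ satisfies $\Lambda/\ln n\to\infty$ and $\Lambda\le n^{o(1)}$. In either class of Theorem 1.3, the least number of rounds with minimax error at most $\sigma$ is
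$$(1+o(1))\,\gamma\Lambda/\ln m.$$
For noisy sums, a number of rounds of this form also suffices for error $O(\sigma/\sqrt n)$.

The assumption $s>0$ cannot be dropped.

**Proposition 5.3.** Let the $x_i$ be split evenly between $0$ and $1$, and let Assumption 1.2 hold with $\sigma>0$. Suppose that $\varepsilon\le1$ and $n\varepsilon\ge C\ln(nR/\sigma)$. With probability at least $0.9$, one noisy-sum round of Algorithm 1, suitably tuned, has error at most
$$C\sigma\Big(\frac1{\sqrt n}+\frac{\sqrt{\ln n}\,\ln(nR/\sigma)}{n\varepsilon}\Big).$$
Here $C$ is an absolute constant.

Finally, the exponents persist under the usual ways of calibrating noise.

**Corollary 5.4.** Let Assumptions 1.1 and 1.2 hold, and fix $\nu$, $T$, $\Gamma>0$ and $\zeta\in(0,1)$. Consider $T$-round noisy-sum mechanisms without private coins, of either of the following types.

- The total noise is standard Gaussian, and $\|a_i^\pi(z)\|_2\le\Gamma$ for all $i,z,\pi$.
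- The total noise has independent standard Laplace coordinates, and $\|a_i^\pi(z)\|_1\le\Gamma$ for all $i,z,\pi$.

For all sufficiently large $n$, the minimax error of each class lies between $c\,\mathcal E_T(n^{1+\zeta})$ and $C\,\mathcal E_T(n^{1-\zeta})$.

## 6 Conclusion

For regular continuous designs with private predictors, no bounded number of split-private noisy sums, and no local protocol with a bounded number of rounds, has the logarithmic range dependence of Theil-Sen. The best possible gain per round is determined by the dimension of the predictor distribution.

Some questions remain. Our bounds differ by a factor $\lambda^{O(T)}$ in the terms involving $R$, and we have not tracked the dependence on $d$. The algorithm uses the value of $\sigma$. We also do not know whether the condition $\delta\le n^{-3T}$ can be weakened to a fixed inverse polynomial as $T$ grows.

## References

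- E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
- D. Alabi, A. McMillan, J. Sarathy, A. Smith, S. Vadhan. Differentially private simple linear regression. PoPETs, 2022.
- H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
- S. Biswas, Y. Dong, G. Kamath, J. Ullman. CoinPress: practical private mean and covariance estimation. NeurIPS, 2020.
- A. Blum, C. Dwork, F. McSherry, K. Nissim. Practical privacy: the SuLQ framework. PODS, 2005.
- F. Chen, J. Li, A. Rakhlin, D. Simchi-Levi. Beyond covariance matrix: the statistical complexity of private linear regression. arXiv:2502.13115, 2025.
- A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC, 2021.
- Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.
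- I. Damgård, J. Kilian, L. Salvail. On the (im)possibility of basing oblivious transfer and bit commitment on weakened security assumptions. EUROCRYPT, 1999.
- J. Duchi, M. Jordan, M. Wainwright. Local privacy, data processing inequalities, and statistical minimax rates. arXiv:1302.3203, 2013.
- R. Duda, P. Hart. Use of the Hough transformation to detect lines and curves in pictures. Communications of the ACM, 1972.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- M. Joseph, J. Kulkarni, J. Mao, Z. S. Wu. Locally private Gaussian estimation. NeurIPS, 2019.
- M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. SODA, 2020.
- V. Karwa, S. Vadhan. Finite sample differentially private confidence intervals. ITCS, 2018.
- R. Kaufman. On Hausdorff dimension of projections. Mathematika, 1968.
- S. Lin, A. Slavković, D. R. Bhoomireddy. Differentially private linear regression and synthetic data generation with statistical guarantees. arXiv:2510.16974, 2025.
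- F. Natterer. *The Mathematics of Computerized Tomography.* Wiley, 1986.
- R. Neal. Annealed importance sampling. Statistics and Computing, 2001.
- J. Sarathy, S. Vadhan. Analyzing the differentially private Theil-Sen estimator for simple linear regression. arXiv:2207.13289, 2022.
- P. K. Sen. Estimates of the regression coefficient based on Kendall's tau. JASA, 1968.
- A. Smith, A. Thakurta, J. Upadhyay. Is interaction necessary for distributed private learning? IEEE S&P, 2017.
- H. Theil. A rank-invariant method of linear and polynomial regression analysis. Indagationes Mathematicae, 1950.
- P. Varshney, A. Thakurta, P. Jain. (Nearly) optimal private linear regression for sub-Gaussian data via adaptive clipping. COLT, 2022.
- Y.-X. Wang. Revisiting differentially private linear regression: optimal and adaptive prediction and estimation in unbounded domain. UAI, 2018.

## Appendix A. Convergence Bound for `DPTubeOLS`

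**Proof of Lemma 3.2.** *Noise in the tubes.* A tube has at most $(4p+3)N$ cells. On a cell in the tube of $v$, the coordinates of $\bar x$ and the quantity $(y'-\langle v,\bar x\rangle)/w$ are linear functions of $\xi$ with bounded coefficients. For the latter, use the definition of the tube and $|v_j|/(Kw)\le1$.

Hence every entry of $\tilde G_v-G_v$ and $(\tilde u_v-u_v)/w$ is a combination of at most $C\ell N$ independent standard Laplace variables, with coefficients at most $CT/\varepsilon$. Here $\ell=2$ for noisy sums and $\ell=n$ in the local version. By Bernstein's inequality, for $\tau\ge1$ such an entry exceeds $C(T/\varepsilon)\sqrt{\ell N}\,\tau$ in absolute value with probability at most $2e^{-\tau}$.

There are $(2K+1)^p$ tubes. Taking $\tau=C\ln(nK)$, with probability at least $1-n^{-2}$ we have
$$\|\tilde G_v-G_v\|\le C\eta n,\qquad\|\tilde u_v-u_v\|\le C\eta nw\qquad\text{for all }v.\tag{3}$$
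Assume (3) from now on.

*The selected tube.* Every record lies in a cell, since $|y_i'|\le pr+w\le(p+1)r$. Choose a grid point $v^*$ with $\|v^*-(\beta-b)\|_\infty\le w$. For a record in cell $c$,
$$|y_c-\langle v^*,\bar x_c\rangle|\le|y_c-y_i'|+|e_i|+pw+dr/K\le(2p+1)w.$$
So the tube of $v^*$ contains all the records. By (3), the tube of $\hat v$ misses at most $C\eta n$ of them.

For small $\eta$, this gives $G_{\hat v}\succeq(\alpha/2)nI$. Every record in the tube of $\hat v$ satisfies $|\langle\beta-b-\hat v,\bar x_i\rangle|\le(3p+2)w$. Therefore $\|\beta-b-\hat v\|_2\le Cw$. It follows that $|y_i'-\langle\hat v,\bar x_i\rangle|\le Cw$ for *all* $i$.

*Least squares.* Let $G$ and $u$ be the sums defining $G_{\hat v}$ and $u_{\hat v}$, extended over all records. The preceding bounds give
$$G\succeq\alpha nI,\quad\|u\|\le Cnw,\quad\|\tilde G_{\hat v}-G\|\le C\eta n,\quad\|\tilde u_{\hat v}-u\|\le C\eta nw.$$
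For small $\eta$, these imply $\|\tilde G_{\hat v}^{-1}\tilde u_{\hat v}-G^{-1}u\|\le C\eta w$. Since $\hat\beta^{\rm OLS}=b+\hat v+G^{-1}u$, the lemma follows. ∎

**Proof of Theorem 3.3.** We have $n\ge m\ge\lambda$. So taking $C_0$ large makes $n$ as large as needed and ensures $T\le n$. Let $\alpha>0$ be half the least eigenvalue of $\mathrm E\,\bar x\bar x^\top$. With probability at least $0.95$,
$$\sum_i\bar x_i\bar x_i^\top\succeq\alpha nI,\qquad\max_i|e_i|\le\sigma_*,\qquad\|\hat\beta^{\rm OLS}-\beta\|_\infty\le\frac{C\sigma}{\sqrt n}\le\frac{\sigma_*}{2}.\tag{4}$$
The three statements follow from the law of large numbers, the Gaussian tail bound and Markov's inequality, respectively. Condition on a dataset satisfying (4).

Each column contains the center of a ball of radius $1/K_t$ and $\nu$-measure at least $cK_t^{-s}$. These balls have bounded overlap, so $N\le CK_t^s$. In both cases of the definition of $K_t$ we get $\sqrt N\le CK_t^\gamma$. Also $K_t^\gamma\le\mu$, $\ln(nK_t)\le C\ln n$ and $r_t/K_t\ge\sigma_*$. Hence in round $t$,
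$$\eta\le\frac{CK_t^\gamma}{C_0\,\mu\ln n},$$
which is small enough for Lemma 3.2 when $C_0$ is large.

Suppose the center $b_t$ satisfies $\|b_t-\beta\|_\infty\le r_t$, as it does for $t=1$. Apply Lemma 3.2 and the inequality $\lfloor x\rfloor\ge x/2$ for $x\ge1$. Except with probability $n^{-2}$,
$$\|b_{t+1}-\hat\beta^{\rm OLS}\|_\infty\le\frac{Cr_tK_t^{\gamma-1}}{C_0\,\mu\ln n}\le\frac1{\ln n}\max\Big(r_t\mu^{-1/\gamma},\ \big(r_t\mu^{-1/\gamma}\big)^\gamma\sigma_*^{1-\gamma}\Big).\tag{5}$$
The maximum is at most $\max(r_t\mu^{-1/\gamma},\sigma_*)=r_{t+1}$. Together with (4), this gives $\|b_{t+1}-\beta\|_\infty\le r_{t+1}$, so the induction continues.

Substitute the two possible values of $r_T$ into (5), and use $\sigma_*\le\sigma\ln n$. The final output is within
$$R\mu^{-T/\gamma}+\sigma^{1-\gamma}R^\gamma\mu^{-T}+\sigma/\mu$$
of $\hat\beta^{\rm OLS}$. Now add the last bound in (4). The total failure probability is at most $0.05+T/n^2\le0.1$. ∎

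## Appendix B. Smoothing Lemmas

**Proof of Lemma 4.2.** Given $x$, the two laws of $y$ are Gaussian with means at most $p\rho$ apart. This gives (2).

For (1), subtract from $y$ the affine function given by the lower corner of the cube, and divide by $r$. This replaces $(\rho,\sigma)$ by $(\rho/r,\sigma/r)$ and leaves $\psi(\rho)r^{-\gamma}$ unchanged. So assume that the cube is $[0,1]^p$ and that $\rho,\sigma\le1$.

Let $\chi:\mathbb R\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $[-2p,2p]$, and zero outside $[-2p-1,2p+1]$. Put $F(x,y)=\chi(y)\,\mathrm Ef(x,y+e)$. Then $|F|\le1$, and $|\partial_yF|\le2/\sigma$ almost everywhere if $\sigma>0$. Let $\hat F$ be the Fourier transform in $y$. Plancherel's theorem gives, for every $x$,
$$\int(1+\sigma^2\xi^2)\,|\hat F(x,\xi)|^2\,d\xi\le C.\tag{6}$$

Put $H(x,y)=F(x,y+\langle u,\bar x\rangle)-F(x,y)$, so that $|\hat H|\le C\min(1,\rho|\xi|)\,|\hat F|$. For $\beta=(\beta_0,b)$ in the cube, $P_{\beta+u}f-P_\beta f$ equals
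$$D(\beta_0,b):=\int H(x,\beta_0+\langle b,x\rangle)\,\nu(dx).$$
The Fourier transform of $D$ in $\beta_0$ is $\hat D(\xi,b)=\int\hat H(x,\xi)e^{\mathrm i\xi\langle b,x\rangle}\nu(dx)$.

Let $k(b)=\prod_{j=1}^d2\big(\sin(b_j/2)/(b_j/2)\big)^2$. This function is nonnegative and integrable, and it is at least $1$ on $[0,1]^d$. Its Fourier transform is bounded and supported in $[-1,1]^d$. Expanding the square gives
$$\begin{aligned}\int|\hat D(\xi,b)|^2k(b)\,db&\le C\iint_{\|x-x'\|_\infty\le1/|\xi|}|\hat H(x,\xi)|\,|\hat H(x',\xi)|\,\nu(dx)\,\nu(dx')\\&\le C\min(1,|\xi|^{-s})\int|\hat H(x,\xi)|^2\,\nu(dx).\end{aligned}$$
The second step bounds the product by the average of the squares and uses Assumption 1.1.

Since $2\gamma\le s$, we have $\min(1,|\xi|^{-s})\le|\xi|^{-2\gamma}$. Furthermore,
$$|\xi|^{-2\gamma}\min(1,\rho|\xi|)^2\le\psi(\rho)^2(1+\sigma^2\xi^2).$$
For $\rho\ge\sigma$, this follows from $\min(1,\rho|\xi|)\le(\rho|\xi|)^\gamma$. For $\rho<\sigma$, the left side is at most $\psi(\rho)^2(\sigma|\xi|)^{2-2\gamma}$, which suffices.

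Integrate over $\xi$, and use (6) and Plancherel's theorem in $\beta_0$. This gives $\iint|D|^2k\,d\beta_0\,db\le C\psi(\rho)^2$, which proves (1). ∎

**Proof of Lemma 4.3.** Put $G=M_\beta(v)^{1/q}$ and $D=P_\beta f_v-P_{\beta'}f_v$. Let $\|\cdot\|$ be the $L^q$ norm with respect to the law of the $j$-pair and the dominating measure for $v$. We must bound $\|GD\|$.

Let $j^*$ be the largest $k\in\{0,\dots,j\}$ with $2^{-k}\ge\sigma$. Then
$$\max(2^{-j},\sigma)\le2^{-j^*}\le2\max(2^{-j},\sigma).$$
Let $G_k$ be the average of $G$ over the dyadic cube of side $2^{-k}$ containing $\beta$. Decompose
$$G=G_0+\sum_{k=1}^{j^*}(G_k-G_{k-1})+(G-G_{j^*}).$$
By Jensen's inequality,
$$\|G_0\|\le1,\qquad\|G-G_k\|\le\Delta(k),\qquad\|G_k-G_{k-1}\|\le\|G-G_{k-1}\|\le\Delta(k-1).$$

Given $\beta$, the density of $\beta'-\beta$ is at most $2^p$ times the uniform density on $[-2^{-j},2^{-j}]^p$. Fix $v$ and a dyadic cube of side $2^{-k}$ with $k\le j^*$. By (1), the $L^q$ norm of $D$, conditional on $\beta$ lying in that cube, is at most $C\psi_j2^{k\gamma}$.

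For fixed $v$, the function $G_0$ is constant, and $G_k-G_{k-1}$ is constant on each such cube. Therefore
$$\|G_0D\|\le C\psi_j,\qquad\|(G_k-G_{k-1})D\|\le C\psi_j2^{k\gamma}\Delta(k-1).$$
By (2), $|D|\le C\psi_j2^{j^*\gamma}$ everywhere. Hence $\|(G-G_{j^*})D\|\le C\psi_j2^{j^*\gamma}\Delta(j^*)$. Adding these bounds proves the lemma. ∎

## Appendix C. Removing One Round

### C.1 A convolution inequality

Once the transcript $\pi$ is fixed, so are all the statistics. The density of the transcript at $\pi$ is then a convolution evaluated at that one point. To handle adaptivity, it therefore suffices to prove an inequality that holds pointwise.

**Lemma C.1.** Let $g$ be a positive probability density on $\mathbb R^D$, and let $\tau_i,\tau_i'$ for $i\le n$ be probability measures. Put $g_i=g*\tau_i$ and $g_i'=g*\tau_i'$. Let $\tau_{-i}$ be the convolution of the $\tau_j$ with $j\ne i$. For every $u:\mathbb R^D\to[0,1]$ and every $\pi$,
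$$\big((ug)*g*\tau_1*\cdots*\tau_n\big)(\pi)\le\big((ug)*g*\tau_1'*\cdots*\tau_n'\big)(\pi)+\sum_{i=1}^n\big(|g_i-g_i'|*g*\tau_{-i}\big)(\pi).$$

*Proof.* The idea is to replace the contributions one at a time, and to absorb each change into the first half $w$ of the noise. The function $u_i$ below is the expected final value of $u$ after $i$ replacements, with a failed replacement counted as zero. It does not depend on the contributions already replaced.

Let $\bar g_i=\max(g_i,g_i')$, which is positive and almost everywhere finite. Set $u_n=u$. For $i=n,\dots,1$ define
$$H_i(y,a_{>i})=\int g(y-b)\,u_i(y-b,a_{>i})\,\tau_i'(db),\qquad u_{i-1}(w,a_{\ge i})=\frac{H_i(w+a_i,a_{>i})}{\bar g_i(w+a_i)}.$$
Take the ratio to be $0$ when its denominator is infinite. By induction, $0\le H_i\le g_i'$ and $0\le u_i\le1$.

For a tuple $\boldsymbol\varrho=(\varrho_1,\dots,\varrho_n)$ of probability measures, put
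$$I_i(\boldsymbol\varrho)=\iint g(w)\,u_i(w,a_{>i})\,g\Big(\pi-w-\sum_ja_j\Big)\,dw\prod_j\varrho_j(da_j).$$
The lemma compares $I_n(\boldsymbol\tau)$ with $I_n(\boldsymbol\tau')$.

Fix $a_j$ for $j\ne i$, and write $k(y)=g(\pi-y-\sum_{j\ne i}a_j)$. Substitute $y=w+a_i$. The integral over $(w,a_i)$ becomes
$$\int\frac{g_i}{\bar g_i}H_i\,k\,dy\quad\text{in }I_{i-1}\text{ when }\varrho_i=\tau_i,\qquad\quad\int H_i\,k\,dy\quad\text{in }I_i\text{ when }\varrho_i=\tau_i'.\tag{7}$$
The first expression is at most the second, whatever the other measures are. Thus
$$I_0(\boldsymbol\tau)\le I_1(\tau_1',\tau_2,\dots,\tau_n)\le\cdots\le I_n(\boldsymbol\tau').\tag{8}$$

Let $\boldsymbol\tau^{(i)}$ be $\boldsymbol\tau$ with only $\tau_i$ replaced by $\tau_i'$. Almost everywhere, $(1-g_i/\bar g_i)H_i\le(g_i'-g_i)_+$. So (7) also gives
$$I_i(\boldsymbol\tau^{(i)})\le I_{i-1}(\boldsymbol\tau)+\big((g_i'-g_i)_+*g*\tau_{-i}\big)(\pi).\tag{9}$$

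The function $u_i$ does not depend on $a_i$. In $I_i$ we can therefore integrate $a_i$ against the *second* copy of $g$. This produces $g_i$ under $\boldsymbol\tau$ and $g_i'$ under $\boldsymbol\tau^{(i)}$. Since $0\le u_i\le1$,
$$I_i(\boldsymbol\tau)\le I_i(\boldsymbol\tau^{(i)})+\big((g_i-g_i')_+*g*\tau_{-i}\big)(\pi).\tag{10}$$

Apply (10) and (9) for $i=n,\dots,1$, and finish with (8). ∎

### C.2 Noisy sums

**Proof of Lemma 4.4.** Stop the mechanism after round $t$, which preserves split privacy. Let $g$ be a finite positive version of the density of $W_{\le t}$.

For fixed records, coins and $w$, the map from $V$ to $\pi$ shifts each block by a function of the earlier blocks. It is thus a bijection that preserves Lebesgue measure. So $(\pi,W)$ has density
$$g(w)\,g\Big(\pi-w-\sum_ja_j^\pi(z_j,\omega_j)\Big).\tag{11}$$

Fix $i$, and define
$$L_z(\pi,w)=\mathrm E_{\omega_i}\,g\big(w-a_i^\pi(z,\omega_i)\big)\big/g(w).$$
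This depends on $\pi$ only through $\pi_{<t}$. Let $\tilde L_z$ be $L_z$ clipped to $[e^{-\varepsilon},e^\varepsilon]$. For $v=(\pi_{<t},w)$, set
$$f_v^{t,i}(z)=(\tilde L_z(\pi,w)-1)/\kappa\in[-1,1].$$

Fix the other records and their coins, and run the mechanism with $z_i=\bot$. By (11), the likelihood ratio of the view under $z_i=z$ to the view under $z_i=\bot$ is $L_z(\pi,V)$. Split privacy gives
$$\mathrm E\,(L_z(\pi,V)-e^\varepsilon)_+\le\delta,\qquad\mathrm E\,(e^{-\varepsilon}-L_z(\pi,V))_+\le\delta.$$
Exchanging $W$ and $V$ preserves their joint law and does not change $\pi$. Averaging over the other records and their coins, we obtain, for every $z$,
$$\mathrm E\,|L_z(\pi,W)-\tilde L_z(\pi,W)|\le2\delta\qquad\text{under }M_P^{t,S\setminus\{i\}}.\tag{12}$$

For each $\pi$ and each $i\in S$, let $\tau_i$ and $\tau_i'$ be the laws of $a_i^\pi(z,\omega_i)$ under $z\sim P$ and $z\sim Q$. Given an event $E$, apply Lemma C.1 to the records in $S$, with $u(w)=\mathbf 1_E(\pi,w)$, and integrate over $\pi$. By (11), the first two terms become $M_P^{t,S}(E)$ and $M_Q^{t,S}(E)$.

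We have $g_i(w)=g(w)\int L_z\,P(dz)$, and likewise for $g_i'$ with $Q$. The $i$th error term therefore becomes
$$\iint\Big|\int L_z(\pi,w)\,(P-Q)(dz)\Big|\;g(w)\,(g*\tau_{-i})(\pi-w)\,dw\,d\pi.$$
The weight $g(w)(g*\tau_{-i})(\pi-w)$ is the density of $M_P^{t,S\setminus\{i\}}$. By (12), replacing $L$ with $\tilde L$ costs at most $4\delta$. What remains is $\kappa\,\mathrm E|Pf_v^{t,i}-Qf_v^{t,i}|$. Taking the supremum over $E$ completes the proof. ∎

**Remark C.2.** Let $T=1$. Suppose the total noise $Z$ has a positive density $g$, and the mechanism is $(\varepsilon,\delta)$-DP under adding or removing a record. The triangle inequality bounds the total variation distance between the outputs by $\sum_i\|g*\tau_i-g*\tau_i'\|_1$. Privacy on datasets with one record gives (12) with $Z$ in place of $W$. Hence the bound of Lemma 4.4 holds for the output, with $v=Z$. The lower bound for $T=1$ thus needs no splitting.

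### C.3 Local protocols

**Proof of Lemma 4.5.** We use the chain rule for relative entropy, as in Duchi et al. (2013). Fix a reference record $z_0$, and put
$$L_i^t(z)=\prod_{t'\le t}\frac{h_{t',i}(\pi_{t',i}\mid z,\pi_{<t'})}{h_{t',i}(\pi_{t',i}\mid z_0,\pi_{<t'})}\in[e^{-\varepsilon},e^\varepsilon].$$
Under $P$, the messages of round $t$ are independent given $\pi_{<t}$. Message $i$ has density $PL_i^t/PL_i^{t-1}$ relative to $h_{t,i}(\cdot\mid z_0,\pi_{<t})$. Write $\mathrm E_0$ for expectation over a message from this reference law.

All the factors lie in $[e^{-1},e]$. So the conditional $\chi^2$ divergence of message $i$ between $P$ and $Q$ is at most
$$C\,\mathrm E_0(PL_i^t-QL_i^t)^2+C\,(PL_i^{t-1}-QL_i^{t-1})^2.$$
Since $L_i^{t-1}=\mathrm E_0L_i^t$, Jensen's inequality bounds the second term by the first.

Set $f_v^{t,i}=(L_i^t-1)/\kappa$, where $v$ consists of $\pi_{<t}$ and the reference message. The lemma follows from the chain rule and the inequalities $\|\sqrt M-\sqrt{M'}\|_2^2\le\mathrm{KL}(M\|M')\le\chi^2(M\|M')$. ∎

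## Appendix D. Proof of the Lower Bound

**Proof of Theorem 4.1.** Rescale so that $R=1$.

*The recursion.* For noisy sums, let $\Delta_t(j)$ be the quantity $\Delta(j)$ of Lemma 4.3 for $q=1$ and the laws $M_{P_\beta}^{t,S}$, maximized over $S$. For local protocols, use $q=2$ and the laws $M_{P_\beta}^t$. In both cases $\Delta_0=0$ and $\Delta_t$ is nondecreasing in $t$. Also, $\Delta_T(j)$ bounds the expected total variation distance between the transcripts under a $j$-pair.

In Lemma 4.4, the index $v$ is the view after $t-1$ rounds together with $W_t$. Given that view, the law of $W_t$ depends only on $W_{<t}$. So in both Lemmas 4.4 and 4.5, $v$ arises from at most $t-1$ rounds through a kernel that does not depend on $\beta$. Such a kernel cannot increase $\Delta$.

Combining either lemma with Lemma 4.3 gives, for a constant $C_2\ge1$,
$$\Delta_t(j)\le C_2B\Big[\psi_j\Big(1+\sum_{k=0}^j2^{k\gamma}\Delta_{t-1}(k)\Big)+\frac\delta\kappa\Big].\tag{13}$$

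Fix $J\ge0$ and put $A=2C_2B(J+1)\ge1$. We claim that
$$\Delta_t(j)\le A^t(\psi_j+\delta/\kappa)\qquad\text{for }j\le J.\tag{14}$$
This is clear for $t=0$. For $k\le j$ we have $2^{k\gamma}\psi_k\le1$ and $2^{k\gamma}\psi_j\le1$. If (14) holds for $t-1$, the bracket in (13) is therefore at most
$$\big(1+(J+1)A^{t-1}\big)(\psi_j+\delta/\kappa).$$
This proves (14) for $t$.

*The terms involving $R$.* Put $\rho^*=\max(\mu^{-T/\gamma},\sigma^{1-\gamma}\mu^{-T})\le1$. Then $\psi(\rho)\le\mu^{-T}$ whenever $\rho\le\rho^*$. Choose $J$ with $\rho^*/2<2^{-J}\le\rho^*$.

Since $\mu\le C_1n^4$, we have $J+1\le CT\ln(C_1n)$. Hence $A\le\mu/10$ for a sufficiently large constant $C_1$. By (14) and the assumption on $\delta$, we get $\Delta_T(J)\le0.2$.

Suppose that $|\tilde\beta_1-\beta_1|\le2^{-J}/8$ with probability at least $0.9$ for every $\beta$. A $J$-pair has $|\beta_1-\beta_1'|>2^{-J}/4$ with probability $9/16$. For each such pair, the transcripts have total variation distance at least $0.8$. This gives $\Delta_T(J)\ge0.45$, a contradiction. So accuracy $\rho^*/16$ is impossible.

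*The other two terms.* Compare $\beta=0$ with the vector whose only nonzero coordinate is $\beta_1=\rho$. For $\rho=c\sigma/\sqrt n$, the relative entropy between the raw samples is at most $c^2/2$.

For $\rho=c\sigma/B$, use (2) in Lemma 4.4 or Lemma 4.5. The total variation distance between the transcripts is at most $Cc+4n\delta$, and $4n\delta\le4B/\mu$.

In both cases the distance is below $0.8$ for small $c$ and large $C_1$. So accuracy $\rho/3$ is impossible when $\sigma>0$. The largest of the three excluded radii is at least $c\,\mathcal E_T(\mu)$. ∎

**Proof of Theorem 1.3.** The upper bound follows from Lemma 3.1 and Theorem 3.3.

For the lower bound, note that $\varepsilon\le\kappa\le2\varepsilon$ and $T\le n$. So $1\le B\le2n\le n^2$ and $B\le2\sqrt T\,m$. For large $C_0$, the quantity $\mu$ of Theorem 4.1 satisfies $\mu\le m\lambda\le n^2$. Also $\kappa\ge1/n$, so $\kappa\mu^{-T}\ge n^{-3T}\ge\delta$. Theorem 4.1 therefore applies, and $\mathcal E_T(\mu)\ge\mathcal E_T(m\lambda)$. ∎

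## Appendix E. Proofs for the Special Cases

**Proof of Proposition 5.1.** We use the following utility theorem from Appendix B of Sarathy and Vadhan (2022). Let $\hat F$ be the empirical distribution function of $N$ slopes, and suppose their median lies in $[-R'+\theta,R'-\theta]$. For $0<a<1/2$, the widened exponential mechanism with range $[-R',R']$ returns a point of
$$[\hat F^{-1}(1/2-a)-\theta,\ \hat F^{-1}(1/2+a)+\theta],$$
except with probability $(R'/\theta)e^{-\varepsilon aN/2}$.

The distribution $\nu$ has no atoms. So our slopes are i.i.d. with the law of $\beta_1+\sqrt2\,\sigma Z/|x-x'|$, where $Z$ is standard Gaussian and $x,x'\sim\nu$ are independent. Their distribution function $F$ is symmetric about $\beta_1$. It satisfies $F(\beta_1+h)\ge1/2+ch/\sigma$ for $0\le h\le\sigma$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|\hat F-F\|_\infty\le C/\sqrt n$ with probability at least $0.95$. Take $a=C\ln(nR/\sigma)/(n\varepsilon)$, which is small by assumption. Both empirical quantiles then lie within $C\sigma(a+n^{-1/2})\le\sigma$ of $\beta_1$. The utility theorem applies with $R'=3R$ and gives the claim. ∎

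**Proof of Corollary 5.2.** For $T\le\Lambda$ we have $\lambda\le\lambda_*:=C_0(\Lambda\ln n)^2=n^{o(1)}$. So Theorem 1.3 applies, and $\ln(m\lambda_*^{\pm1})=(1+o(1))\ln m$.

If the minimax error is at most $\sigma$, the third term of the lower bound gives $T\ln(m\lambda_*)\ge\gamma\Lambda-O(1)$.

Conversely, take $T=\lceil(\gamma\Lambda+\ln n)/\ln(m/\lambda_*)\rceil$, which is at most $\Lambda$ for large $n$. The last two terms of $\mathcal E_T(m/\lambda)$ are then at most $\sigma/n$. The term $\sigma\lambda/m$ is $o(\sigma)$ in both classes, and it is $o(\sigma/\sqrt n)$ for noisy sums. ∎

**Proof of Proposition 5.3.** Take $\mathcal X=\{0,1\}$, $b=0$, $r=\max(R,\sigma_*)$ and $K=\lfloor r/\sigma_*\rfloor$. Then $N\le2$, $K\le R/\sigma$ and $\sigma_*\le w\le2\sigma_*$. The bounds (4) hold with probability at least $0.95$, with $\alpha$ an absolute constant. Now apply Lemma 3.2 with $T=1$. ∎

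**Proof of Corollary 5.4.** For the upper bound, multiply the contributions in Algorithm 1 by $\Gamma/(T(p+1)^2)$. The proof of Lemma 3.2 uses only independence, centering and subexponential tails of the noise. So Theorem 3.3 applies with a constant in place of $\varepsilon$.

For the lower bound, split each noise coordinate into two i.i.d. halves with density $g$. In the Gaussian case, $g$ is the $\mathcal N(0,1/2)$ density. In the Laplace case, $g$ has characteristic function $(1+\xi^2)^{-1/2}$, so $g(x)$ is proportional to the Bessel function $K_0(|x|)$. Put $\ell_a(x)=g(x-a)/g(x)$. For every integer $k\ge2$, we claim that
$$\mathrm E_g\,\ell_a^k\le\begin{cases}e^{C_ka^2}&\text{in the Gaussian case},\\ e^{C_k|a|}&\text{in the Laplace case}.\end{cases}\tag{15}$$

The Gaussian moment equals $e^{k(k-1)a^2}$. For the Laplace case we use two standard properties of $K_0$. First, $g(x)+c_0\ln|x|$ is Lipschitz on $[-2,2]$ for a constant $c_0>0$. Second, $g$ decreases in $|x|$, and $\ln g$ is Lipschitz on $[1/2,\infty)$.

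Let $|a|\le1/2$. For $|x|>1$ we have $|\ell_a(x)-1|\le C|a|$. For $|x|\le1$ we have $g(x)\ge c$ and
$$|g(x-a)-g(x)|\le C|a|+C\big|\ln|1-a/x|\big|.$$
By scaling, $\int_{\mathbb R}|\ln|1-a/x||^j\,dx=C_j|a|$ for $j\ge2$. Hence $\mathrm E_g|\ell_a-1|^j\le C_j|a|$ for $j\ge2$. Since $\mathrm E_g\ell_a=1$, the binomial expansion gives (15).

For $|a|>1/2$, the same properties give $\ell_a(x)\le Ce^{C|a|}\big(1+\ln_+(1/|x-a|)\big)$. As $g\in L^2$, the Cauchy–Schwarz inequality gives (15) again.

The likelihood ratio $L$ between the two views in Definition 2.2, in either order, is a product of factors $\ell_{\pm a}$. Each shift $a$ is determined by earlier rounds. Divide each factor of $L^k$ by its bound in (15). Under the law in the denominator, the resulting product is a supermartingale over the rounds. The sensitivity bound then gives $\mathrm EL^k\le C_{k,\Gamma}$, and so
$$\mathrm E(L-e^\varepsilon)_+\le C_{k,\Gamma}\,e^{-(k-1)\varepsilon}.$$

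Choose $\varepsilon$ with $\kappa=n^{\zeta/2}$, and choose $k$ with $(k-1)\zeta/2>3T$. For large $n$, the mechanism is then $(\varepsilon,n^{-3T})$-split-private. Theorem 4.1 applies with $\mu=C_1n^{1+\zeta/2}T\ln n\le n^{1+\zeta}$, and gives the lower bound. ∎
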